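\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\qed}{\null\nobreak\hfill\ensuremath{\square}}

\title{A Short Convergence Proof for\\ Zeroth-order Deterministic Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order Deterministic Policy Gradient (ZDPG) trains a deterministic policy without a critic, by comparing rollouts that differ in their first action. Its convergence rates, due to Kumar, Kalogerias, Pappas and Ribeiro, were derived from the deterministic policy gradient theorem and the theory of Gaussian smoothing. In this work, we give a short, self-contained proof that uses neither. We insert the finite difference estimated by the algorithm into the Bellman equation before taking any limit, which compares the mean update with the true gradient directly. All four rates follow from one inequality, under the original assumptions. The argument also covers non-Gaussian perturbations, and gives faster rates after retuning. Two examples show that the rollout horizons must be drawn independently for the theorem to hold.
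\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL) with continuous actions, a policy is commonly improved by stochastic ascent on its expected reward. \emph{Policy Gradient (PG)} finds an ascent direction by randomizing the policy \cite{sutton}. \emph{Deterministic Policy Gradient (DPG)} avoids randomization, but needs the derivative of the $Q$-function in the action, which is usually supplied by a critic \cite{silver,xiong}.

\emph{Zeroth-order Deterministic Policy Gradient (ZDPG)}, proposed by Kumar \emph{et al.} \cite{kumar}, estimates that derivative from pairs of random horizon rollouts \cite{paternain}. Their main result \cite[Theorem 2]{kumar} consists of the four rates in Table \ref{tab}. The central task in proving it is to relate the mean update to the true gradient, and they do so in three stages. The DPG theorem \cite{silver} expresses the true gradient through $\nabla_aQ$. Two separate arguments, one for each smoothness class, compare $\nabla_aQ$ with the gradient of a Gaussian smoothing of $Q$. A representation lemma \cite{nesterov,powell} then identifies the latter with the mean of a two-point estimate. The earlier finite horizon analysis of \cite{vemula} and the later actor-critic analysis of \cite{saglam} also combine the DPG theorem with smoothing. General results on biased stochastic gradients \cite{bhavsar,ajalloeian} take a bias bound as a hypothesis, so they do not replace this chain. We know of no other proof of the theorem.

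In this work, we connect the two ends of the chain directly. The idea is that \emph{finite differences pass to uniform limits, whereas derivatives need not}. When the policy parameter moves by $h$, the Bellman equation shows at once that $Q$ moves uniformly by $\mathcal{O}(h)$. Hence, if the action derivative is exchanged for the algorithm's finite difference \emph{before} $h$ is sent to zero, the limit is immediate, and it equals the mean update. Compared with \cite{kumar}, the resulting proof is simpler in three ways.
\begin{itemize}
\item It does not use the DPG theorem. Transition kernels and state distributions are never differentiated, and $Q$ is never differentiated in the policy parameter.
\item It has no smoothed function and no representation lemma. Only the symmetry, covariance and fourth moment of the perturbation are used.
\item One Taylor expansion handles both smoothness classes. No result from RL or optimization is imported; we use only calculus and basic probability.
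\end{itemize}

Several ingredients are classical, and we reprove them in a few lines each. Bounding the bias of a random finite difference by Taylor expansion and parity goes back to \cite{kushner,spall}; see also \cite{hu,bhavsar} and the proof of \cite[Lemma 3]{nesterov}. The identity we draw from the Bellman equation is the performance difference lemma \cite{kakade}, a known route to exact gradient formulas (see, e.g., \cite{cheng} for DPG in continuous time). The moment bound and the final telescoping sum follow \cite{kumar,ghadimi}. Our contribution is the direct bias argument of Lemma \ref{lem:bias}, and the proof it makes possible.

\begin{table}[t]
\caption{The rates of \cite{kumar} for the average squared gradient norm over $T$ iterations}
\label{tab}
\centering
\begin{tabular}{c|cc|cc}
\toprule
&\multicolumn{2}{c|}{Lipschitz $\nabla_aQ$ \ ($k=1$)}&\multicolumn{2}{c}{Lipschitz $\nabla_a^2Q$ \ ($k=2$)}\\
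\midrule
Rollout pairs $N$ & $1$ & $T$ & $1$ & $\lceil T^{1/2}\rceil$\\
Perturbation size $\mu$ & $T^{-1/4}$ & $T^{-1/2}$ & $T^{-1/6}$ & $T^{-1/4}$\\
Stepsize $\alpha$ & $T^{-3/4}$ & $T^{-1/2}$ & $T^{-2/3}$ & $T^{-1/2}$\\
\midrule
Rate $\epsilon$ & $T^{-1/4}$ & $T^{-1/2}$ & $T^{-1/3}$ & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

We recover every column of Table \ref{tab}, with the same dependence on the action dimension. Letting the bias enter quadratically, as in \cite{ajalloeian}, further improves the single-pair rates to $T^{-1/3}$ and $T^{-2/5}$. Lastly, the pseudocode of \cite{kumar} reuses a random horizon in a way that its analysis does not allow. We state the necessary correction in Section \ref{sec:alg}, and show in Section \ref{sec:ex} that the theorem is false without it.

\section{Deterministic Policy Gradient}

Consider a Markov decision process with state space $\mathcal{S}$, action space $\R^p$, transition kernel $P(\cdot|s,a)$, reward $R$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho^0$. A deterministic policy $\pi_\theta:\mathcal{S}\to\R^p$ depends differentiably on a parameter $\theta\in\R^d$, which is unconstrained, as in \cite[Theorem 2]{kumar}. All maps are measurable. Vectors carry the Euclidean norm and matrices the operator norm.

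Let $Q_\theta(s,a):=\E\sum_{j\ge0}\gamma^jR(s_j,a_j)$, where $(s_0,a_0)=(s,a)$ and $a_j=\pi_\theta(s_j)$ for $j\ge1$. With $V_\theta(s):=Q_\theta(s,\pi_\theta(s))$, the Bellman equation reads
\begin{equation}\label{bellman}
Q_\theta(s,a)=R(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}[V_\theta(s')].
\end{equation}
The objective is $J(\theta):=\E_{s\sim\rho^0}[V_\theta(s)]$. We write
\[
\nu_\theta:=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb{P}(s_j\in\cdot\,)
\]
for the discounted state distribution of the chain that starts from $\rho^0$ and follows $\pi_\theta$. The assumptions are those of \cite{kumar}, with the same numbering. Each is required for all $\theta$ and $s$.

\begin{assumption}\label{a1}\textbf{(Bounded Jacobian)}
The $d\times p$ matrix $\Psi_\theta(s):=\nabla_\theta\pi_\theta(s)$ has norm at most $B_\Theta$.
\end{assumption}
\begin{assumption}\label{a2}\textbf{(Bounded Rewards)}
$|R(s,a)|\le U_R$ for all $a$.
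\end{assumption}
\begin{assumption}\label{a3}\textbf{(Lipschitz $Q$-function)}
The map $a\mapsto Q_\theta(s,a)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a4}\textbf{(Lipschitz Gradient)}
The map $a\mapsto\nabla_aQ_\theta(s,a)$ is $G$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a5}\textbf{(Lipschitz Hessian)}
The map $a\mapsto\nabla_a^2Q_\theta(s,a)$ is $H$-Lipschitz.
\end{assumption}

Throughout, Assumptions \ref{a1}--\ref{a3} hold, together with one of the last two. To treat both cases at once, we set
\[
(k,M):=\begin{cases}(1,G)&\text{under Assumption \ref{a4}},\\ (2,H)&\text{under Assumption \ref{a5}},\end{cases}
\qquad\qquad B:=\frac{B_\Theta}{1-\gamma}.
\]

\section{Zeroth-order Gradient Estimates and ZDPG}\label{sec:alg}

Let $\bu\sim\mathcal{N}(0,I_p)$ and $\kappa:=\E\|\bu\|^4=p(p+2)\le3p^2$. By Jensen's inequality, $\E\|\bu\|^j\le\kappa^{j/4}\le\kappa$ for $1\le j\le4$. For $\mu>0$, define the averaged finite difference
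\begin{equation}\label{D}
D_\theta(s,a):=\E_{\bu}\left[\frac{Q_\theta(s,a+\mu\bu)-Q_\theta(s,a)}{\mu}\,\bu\right].
\end{equation}
Assumptions \ref{a4} and \ref{a5} enter the analysis only through the following lemma. All proofs are given in full in the supplementary material.

\begin{lemma}\label{lem:taylor}
For all $\theta$, $s$ and $a$,
\[
\|D_\theta(s,a)-\nabla_aQ_\theta(s,a)\|\le b:=\tfrac12\kappa M\mu^k.
\]
\end{lemma}

ZDPG samples \eqref{D} with the random horizons of \cite{paternain}. A \emph{horizon} is a random integer $K\ge0$ with $\mathbb{P}(K\ge j)=\gamma^j$, independent of the trajectory that it stops. A \emph{rollout} from $(s,a)$ takes action $a$ at state $s$, then follows $\pi_\theta$, and returns $\hat Q:=\sum_{j=0}^KR(s_j,a_j)$. The method is stated in Algorithm \ref{alg}. Every draw uses fresh randomness, except that the two rollouts within a pair may be coupled in any way, for instance by sharing their horizon.

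\begin{algorithm}[t]
\caption{Zeroth-order Deterministic Policy Gradient \cite{kumar}}
\label{alg}
\begin{algorithmic}
\REQUIRE $\theta_0,\gamma,\mu,\alpha,N$
\FOR{$t=0,1,\dots$}
\STATE Follow $\pi_{\theta_t}$ from $\rho^0$ up to a horizon, and let $s$ be the state reached, so that $s\sim\nu_{\theta_t}$
\STATE Draw $\bu\sim\mathcal{N}(0,I_p)$ and set $a\leftarrow\pi_{\theta_t}(s)$
\STATE Draw $N$ independent pairs $(\hat Q_n^+,\hat Q_n^-)$ of rollouts from $(s,a+\mu\bu)$ and $(s,a)$
\STATE $Y\leftarrow\frac1{N\mu}\sum_{n=1}^N(\hat Q_n^+-\hat Q_n^-)$
\STATE $g_t\leftarrow\frac1{1-\gamma}\,Y\,\Psi_{\theta_t}(s)\,\bu$
\STATE $\theta_{t+1}\leftarrow\theta_t+\alpha g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The pseudocode in \cite{kumar} passes a single horizon $T_Q$ to the state sampler and to all rollouts. The proof given there, however, treats the errors of the $N$ pairs as conditionally independent and centered, which a shared horizon does not guarantee. Algorithm \ref{alg} supplies these properties by drawing fresh horizons. (It also corrects a misprinted superscript in the accumulation of $\hat Q^+$.) Our proof needs no property of the samples beyond those used in \cite{kumar}.

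\begin{lemma}\label{lem:moments}
Let $\sigma^2:=4U_R^2(1+\gamma)/(1-\gamma)^2$. Given $\theta_t=\theta$, the direction $g_t$ has mean
\[
m(\theta):=\frac1{1-\gamma}\,\E_{s\sim\nu_\theta}\big[\Psi_\theta(s)\,D_\theta(s,\pi_\theta(s))\big],
\]
and its second moment satisfies
\[
\E\big[\|g_t\|^2\,\big|\,\theta_t\big]\le W:=\kappa B^2\Big(L^2+\frac{\sigma^2}{N\mu^2}\Big).
\]
\end{lemma}

\section{Convergence Analysis}

We first compare the mean update with the true gradient.

\begin{lemma}\label{lem:bias}
If $J$ is differentiable at $\theta$, then $\|\nabla J(\theta)-m(\theta)\|\le Bb$.
\end{lemma}

A reader who takes the DPG formula
\[
\nabla J(\theta)=\frac1{1-\gamma}\,\E_{s\sim\nu_\theta}\big[\Psi_\theta(s)\,\nabla_aQ_\theta(s,\pi_\theta(s))\big]
\]
as given, as \cite{kumar} does, obtains Lemma \ref{lem:bias} from Lemma \ref{lem:taylor} by subtraction. The proof of that formula in \cite{silver} requires differentiable rewards and transition densities, which Assumptions \ref{a1}--\ref{a5} do not provide. We prove Lemma \ref{lem:bias} from \eqref{bellman} instead. The formula is then a byproduct, obtained by letting $\mu\to0$.

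We can now state the main theorem, which is \cite[Theorem 2]{kumar} with explicit constants.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, together with Assumption \ref{a4} or \ref{a5}. Suppose also that $J$ is $G_J$-Lipschitz and $\nabla J$ is $L_J$-Lipschitz. Then, for all $\alpha,\mu>0$ and all integers $N,T\ge1$, Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\frac1T\sum_{t=1}^T\E\|\nabla J(\theta_t)\|^2\le\frac{2U_R}{(1-\gamma)\alpha T}+\frac{\kappa}{2}\left[L_JB^2\Big(L^2\alpha+\frac{\sigma^2\alpha}{N\mu^2}\Big)+G_JBM\mu^k\right].
\end{equation}
In particular, under Assumption \ref{a4} the left side is
\[
\begin{cases}
\mathcal{O}(p^2T^{-1/4})&\text{for }(N,\alpha,\mu)=(1,T^{-3/4},T^{-1/4}),\\
\mathcal{O}(p^2T^{-1/2})&\text{for }(N,\alpha,\mu)=(T,T^{-1/2},T^{-1/2}),
\end{cases}
\]
and under Assumption \ref{a5} it is
\[
\begin{cases}
\mathcal{O}(p^2T^{-1/3})&\text{for }(N,\alpha,\mu)=(1,T^{-2/3},T^{-1/6}),\\
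\mathcal{O}(p^2T^{-1/2})&\text{for }(N,\alpha,\mu)=(\lceil T^{1/2}\rceil,T^{-1/2},T^{-1/4}).
\end{cases}
\]
The implied constants depend only on $\gamma,U_R,B_\Theta,L,M,L_J$ and $G_J$.
\end{theorem}

The proof of \eqref{main} applies unchanged to any symmetric perturbation with $\E[\bu\bu^\top]=I_p$ and $\kappa=\E\|\bu\|^4<\infty$. Independent random signs are one example, with $\kappa=p^2$. Changing one inequality in its last step gives faster rates, and removes the use of $G_J$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, let $1\le N\le T^{1/(2k)}$, and put
\[
\epsilon=(NT)^{-k/(2k+1)},\qquad\alpha=\frac1{p^2\epsilon T},\qquad\mu=\frac{\epsilon^{1/(2k)}}{p}.
\]
Then $\frac1T\sum_{t=1}^T\E\|\nabla J(\theta_t)\|^2=\mathcal{O}(p^2\epsilon)$.
\end{corollary}

Thus a single rollout pair achieves $\mathcal{O}(p^2T^{-1/3})$ under Assumption \ref{a4}, and $\mathcal{O}(p^2T^{-2/5})$ under Assumption \ref{a5}. The rate $\mathcal{O}(p^2T^{-1/2})$ is reached with $\lfloor T^{1/2}\rfloor$ and $\lfloor T^{1/4}\rfloor$ pairs, respectively.

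\section{Examples}\label{sec:ex}

This section shows that neither way of sharing the horizon in the pseudocode of \cite{kumar} can be retained. It plays no part in the proof.

\subsection{Problem Setting: One Decision with a Delayed Reward}

Take $\gamma=1/2$, $p=2$, $d=1$ and $\pi_\theta\equiv(\theta,0)$. There are three states $o,w,z$, and the agent starts at $o$. There, an action $a=(a_1,a_2)$ earns $r(a)$, and leads to $w$ with probability $q(a)$ and to $z$ otherwise. State $w$ pays $1$ and leads to $z$, which pays $0$ and is absorbing. (For a continuous state space, replace each state by an interval that is entered uniformly.) Then
\[
Q_\theta(o,a)=r(a)+q(a)/2,\qquad Q_\theta(w,a)=1,\qquad Q_\theta(z,a)=0.
\]
In both cases below, Assumptions \ref{a1}--\ref{a5} hold, and $J$ and $\nabla J$ are Lipschitz.

\subsection{Results}

\emph{The rollouts cannot share the horizon of the state sampler.} Let $r=0$ and $q(a)=(1+\sin a_1)/2$, so that $J(\theta)=(1+\sin\theta)/4$. If the common horizon is $0$, the sampled state is $o$ and every rollout returns $0$. Otherwise, the sampled state is $w$ or $z$, and all rollouts return the same value. Hence $g_t=0$ always. Starting from $\theta_0=0$, we get $\|\nabla J(\theta_t)\|^2=1/16$ for every $t$, whatever $(N,\alpha,\mu)$ may be.

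\medskip\noindent
\emph{The $N$ pairs cannot share one horizon $K$, even an independent one.} Let $q(a)=\mathbf{1}\{a_2\ne0\}$ and $r(a)=\cos a_1-q(a)/2$, so that $J(\theta)=\cos\theta$. Use the schedule $N=T$ and $\alpha=\mu=T^{-1/2}$. With probability $1/2$ the sampled state is $o$. In that event, almost surely, all pairs return the same difference and
\[
\theta_{t+1}=\theta_t+\xi u_1+2u_1\big(\cos(\theta_t+\mu u_1)-\cos\theta_t\big),\qquad\xi:=2\cdot\mathbf{1}\{K\ge1\}-1.
\]
Here $\xi u_1$ is standard normal, and the last term is at most $2\mu u_1^2$ in absolute value. The function $\sin^2$ is $1$-Lipschitz, and $\E\sin^2(\theta+\xi u_1)=(1-e^{-2}\cos2\theta)/2$ for fixed $\theta$. Therefore, for every $t$,
\[
\E\|\nabla J(\theta_{t+1})\|^2=\E\sin^2\theta_{t+1}\ge\frac{1-e^{-2}}4-T^{-1/2},
\]
and the average squared gradient does not tend to zero.

\section{Conclusions and Future Work}

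We derived the convergence rates of ZDPG from a Taylor expansion, the Bellman equation and a telescoping sum, without the DPG theorem or Gaussian smoothing. The same argument allows general symmetric perturbations and gives faster rates after retuning. We have not addressed constrained parameters, or whether the rates of Corollary \ref{cor} are optimal.

\begin{thebibliography}{99}\small
\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem{bhavsar} N. Bhavsar and Prashanth L. A. Non-asymptotic bounds for stochastic optimization with biased noisy gradient oracles. arXiv:2002.11440, 2020.
\bibitem{cheng} Z. Cheng, X. Guo and Y. Zhang. Deterministic policy gradient for reinforcement learning with continuous time and state. arXiv:2509.23711, 2025.
\bibitem{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4), 2013.
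\bibitem{hu} X. Hu, Prashanth L. A., A. Gy\"orgy and C. Szepesv\'ari. (Bandit) convex optimization with biased noisy gradient oracles. arXiv:1609.07087, 2016.
\bibitem{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\bibitem{powell} D. S. Kalogerias and W. B. Powell. Zeroth-order stochastic compositional algorithms for risk-aware learning. \emph{SIAM Journal on Optimization}, 32(2), 2022.
\bibitem{kumar} H. Kumar, D. S. Kalogerias, G. J. Pappas and A. Ribeiro. Zeroth-order deterministic policy gradient. arXiv:2006.07314, 2020.
\bibitem{kushner} H. J. Kushner and D. S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{nesterov} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2), 2017.
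\bibitem{paternain} S. Paternain, J. A. Bazerque, A. Small and A. Ribeiro. Stochastic policy gradient ascent in reproducing kernel Hilbert spaces. arXiv:1807.11274, 2018.
\bibitem{saglam} B. Saglam and D. Kalogerias. Compatible gradient approximations for actor-critic algorithms. arXiv:2409.01477, 2024.
\bibitem{silver} D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller. Deterministic policy gradient algorithms. In \emph{ICML}, 2014.
\bibitem{spall} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37(3), 1992.
\bibitem{sutton} R. S. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In \emph{Advances in Neural Information Processing Systems 12}, 2000.
\bibitem{vemula} A. Vemula, W. Sun and J. A. Bagnell. Contrasting exploration in parameter and action space: A zeroth-order optimization perspective. arXiv:1901.11503, 2019.
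\bibitem{xiong} H. Xiong, T. Xu, L. Zhao, Y. Liang and W. Zhang. Deterministic policy gradient: Convergence analysis. In \emph{UAI}, 2022.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Lemma \ref{lem:taylor}}

Taylor's theorem of order $k$ gives
\[
Q_\theta(s,a+x)-Q_\theta(s,a)=x^\top\nabla_aQ_\theta(s,a)+e(x)+\eta(x),\qquad|\eta(x)|\le\tfrac12M\|x\|^{k+1},
\]
where $e$ is zero if $k=1$ and a quadratic form if $k=2$. Put $x=\mu\bu$, multiply by $\bu/\mu$ and take expectations. The left side becomes $D_\theta(s,a)$. The linear term becomes $\nabla_aQ_\theta(s,a)$, since $\E[\bu\bu^\top]=I_p$. The term $e(\mu\bu)\bu$ is odd in $\bu$, so its mean is zero. The remainder has norm at most $\frac12M\mu^k\,\E\|\bu\|^{k+2}\le b$. \qed

\section{Proof of Lemma \ref{lem:moments}}

A rollout counts its $j$th reward with probability $\gamma^j$, so it is unbiased for $Q_\theta$. Its second moment is at most $U_R^2\,\E(K+1)^2=\sigma^2/4$, so the difference of a pair has variance at most $\sigma^2$. Given $(s,\bu)$, the $N$ pairs are independent. Writing a second moment as squared mean plus variance, and using Assumption \ref{a3}, we get
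\[
\E[Y|s,\bu]=\frac{Q_\theta(s,a+\mu\bu)-Q_\theta(s,a)}\mu,\qquad\E[Y^2|s,\bu]\le L^2\|\bu\|^2+\frac{\sigma^2}{N\mu^2}.
\]
Since $g_t=Y\Psi_\theta(s)\bu/(1-\gamma)$ and $\|g_t\|^2\le B^2Y^2\|\bu\|^2$, both claims follow by averaging over $\bu$ and $s$. \qed

\section{Proof of Lemma \ref{lem:bias}}

Fix a unit vector $v$. For $h>0$, write $\theta'=\theta+hv$, $a=\pi_\theta(s)$, $a'=\pi_{\theta'}(s)$, and
\[
\Delta_h(s):=Q_{\theta'}(s,a')-Q_{\theta'}(s,a).
\]
Assumptions \ref{a1} and \ref{a3} give $\|a'-a\|\le B_\Theta h$ and $|\Delta_h|\le LB_\Theta h$. By \eqref{bellman}, the bounded function $V_{\theta'}-V_\theta$ satisfies
\[
(V_{\theta'}-V_\theta)(s)=\Delta_h(s)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\big[(V_{\theta'}-V_\theta)(s')\big].
\]
Iterating, it equals the expected discounted sum of $\Delta_h$ along a trajectory of $\pi_\theta$. Averaging over $\rho^0$ gives the first relation below. Bounding the sum by $LBh$ and applying \eqref{bellman} gives the second:
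\begin{equation}\label{diff}
(1-\gamma)\,\frac{J(\theta')-J(\theta)}h=\E_{s\sim\nu_\theta}\Big[\frac{\Delta_h(s)}h\Big],\qquad\qquad\sup|Q_{\theta'}-Q_\theta|\le LBh.
\end{equation}

Now fix $s$. By the mean value theorem and Lemma \ref{lem:taylor}, there is a point $\bar a$ on the segment from $a$ to $a'$ with
\[
\frac{\Delta_h(s)}h=\Big\langle\nabla_aQ_{\theta'}(s,\bar a),\frac{a'-a}h\Big\rangle\le\Big\langle D_{\theta'}(s,\bar a),\frac{a'-a}h\Big\rangle+B_\Theta b.
\]
Let $h\to0$ along a sequence, keeping $\mu$ fixed. Then $(a'-a)/h\to\Psi_\theta(s)^\top v$ and $\bar a\to a$. By \eqref{diff} and Assumption \ref{a3}, $Q_{\theta'}(s,\bar a+x)\to Q_\theta(s,a+x)$ uniformly in $x$. Since \eqref{D} involves only values of $Q$, it follows that $D_{\theta'}(s,\bar a)\to D_\theta(s,a)$. Hence, for every $s$,
\[
\limsup_{h\to0}\frac{\Delta_h(s)}h\le\big\langle\Psi_\theta(s)D_\theta(s,\pi_\theta(s)),v\big\rangle+B_\Theta b.
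\]
As $\Delta_h/h$ is uniformly bounded, Fatou's lemma applied to \eqref{diff} gives $\langle\nabla J(\theta),v\rangle\le\langle m(\theta),v\rangle+Bb$. This holds for every unit vector $v$, which proves the claim. \qed

\section{Proof of Theorem \ref{thm}}

Since $\nabla J$ is $L_J$-Lipschitz, Taylor's theorem gives
\[
J(\theta_{t+1})-J(\theta_t)\ge\alpha\langle\nabla J(\theta_t),g_t\rangle-\tfrac12L_J\alpha^2\|g_t\|^2.
\]
Take expectations, first given $\theta_t$, and apply Lemmas \ref{lem:moments} and \ref{lem:bias}:
\begin{equation}\label{step}
\E\|\nabla J(\theta_t)\|^2\le\frac{\E[J(\theta_{t+1})-J(\theta_t)]}\alpha+\frac{L_J\alpha W}2+Bb\,\E\|\nabla J(\theta_t)\|.
\end{equation}
Bound the last term by $BbG_J$ and average over $t=1,\dots,T$. The first term telescopes, and $|J|\le U_R/(1-\gamma)$. This is \eqref{main}.

In each column of Table \ref{tab}, the four quantities $1/(\alpha T)$, $\alpha$, $\alpha/(N\mu^2)$ and $\mu^k$ are all at most the listed rate $\epsilon$. Since $\kappa\le3p^2$, the right side of \eqref{main} is $\mathcal{O}(p^2\epsilon)$. \qed

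\section{Proof of Corollary \ref{cor}}

In \eqref{step}, use $Bb\|\nabla J\|\le\frac12B^2b^2+\frac12\|\nabla J\|^2$ instead. Averaging as before gives
\[
\frac1T\sum_{t=1}^T\E\|\nabla J(\theta_t)\|^2\le\frac{4U_R}{(1-\gamma)\alpha T}+L_J\alpha W+B^2b^2=\mathcal{O}\Big(\frac1{\alpha T}+p^2\alpha+\frac{p^2\alpha}{N\mu^2}+p^4\mu^{2k}\Big).
\]
Since $NT=\epsilon^{-2-1/k}$, the four terms equal $p^2\epsilon$, $1/(\epsilon T)$, $p^2\epsilon$ and $p^{4-2k}\epsilon$. The condition $N\le T^{1/(2k)}$ gives $\epsilon^2T\ge1$, so each is at most $p^2\epsilon$. \qed

\end{document}
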